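\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\ulp}{\mathrm{ulp}}
\newcommand{\uhw}{\mathrm{ulp}_{\mathrm{hw}}}
\newcommand{\sdir}{s_{\mathrm{dir}}}

\title{Exactness of Variable-Precision Stochastic Rounding:\\
  A Short Proof by Divisibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why does variable-precision stochastic rounding take the right decision, when
the quantity $(\rho-\pi)+\tau$ that it tests is itself rounded twice?
Chatelain and de Oliveira Castro proved that it does, using a case analysis, a
rounding-error estimate and Sterbenz's lemma. We replace all three with one
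observation: after normalizing signs, a negative exact value is a multiple of
the unit in the last place of $\tau$, and is therefore too far from zero to be
lost. The proof takes a few lines and gives the full theorem. It also removes
one hypothesis and applies to every radix and every faithful rounding. We add a
short self-contained derivation of their forward-error bound for linear
projections.
\end{abstract}

\section{Introduction}

Stochastic rounding (SR) can be emulated in software by comparing a rounding
residual with a random threshold. In the variable-precision algorithm (VPSR) of
\citet{source}, designed for their study of low-precision transformer
inference, the residual is an unevaluated sum $\rho+\tau$ of two floating-point
numbers. Comparing it with the threshold $\pi$ takes two hardware operations,
and either may be inexact. Their Theorem~1, on which the correctness of the
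emulator rests, states that the comparison is nevertheless always right.

Their proof, the only earlier one we know, supposes that the decision is wrong
and estimates $\pi$ from both sides until it can conclude that $\rho-\pi$ was
computed exactly. Yet the theorem only asks on which side of $-\tau$ this
difference falls. Our question is therefore: \emph{can the decision be proved
exact without proving that any operation is exact?} It can, and we make two
contributions.

\begin{itemize}
\item We give a \textbf{direct proof of the exact-sign theorem}
  (Section~\ref{sec:vpsr}), starting from the definition of a floating-point
  number. It needs neither round-to-nearest nor the original assumption that
  $\rho$ and $\pi$ have the same sign. This is the main result.
\item As a complement, we derive the other theorem of \citet{source}, the
  \textbf{vector Bienaym\'e--Chebyshev bound}, from a one-line recursion
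  (Section~\ref{sec:projection}). The method there is known, and the gain is
  smaller.
\end{itemize}

\section{Background and related work}

\subsection{Floating-point numbers and rounding}

Fix a radix $\beta\ge2$, a precision $p\ge1$ and exponent limits $e_-\le e_+$.
The finite floating-point numbers, subnormals included, form the set
\[
  \F=\{M\beta^e : M,e\in\Z,\ |M|<\beta^p,\ e_-\le e\le e_+\}.
\]
Given $\tau\in\F$, take its representation $\tau=M\beta^e$ with the least
admissible $e$. Then $q=\beta^e\in\F$ is its unit in the last place,
$\ulp(\tau)$. This includes $\ulp(0)=\beta^{e_-}$. Two standard facts follow at
once.

\begin{itemize}
\item[(F1)] \emph{Every $f\in\F$ with $|f|\ge|\tau|$ is an integer multiple of
  $q$.} Indeed, write $f=N\beta^d$. If $d<e$, then
  $\tau=(M\beta^{e-d})\beta^d$ with $|M\beta^{e-d}|\le|N|<\beta^p$, against the
  choice of $e$.
\item[(F2)] \emph{If $\tau<\max\F$, then $\tau+q\in\F$.} Indeed,
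  $(M+1)\beta^e$ is an admissible representation unless $M+1=\beta^p$. In that
  case $e<e_+$, and $\beta^{p-1}\beta^{e+1}$ is one.
\end{itemize}

A rounding $\fl$ takes values in $\F\cup\{\pm\infty\}$. We assume only that it
is \emph{faithful}, meaning that it never jumps over a floating-point number:
for all $f\in\F$,
\begin{equation}
  x\ge f\implies\fl(x)\ge f,
  \qquad
  x\le f\implies\fl(x)\le f.
  \tag{R}\label{eq:R}
\end{equation}
Round-to-nearest with any tie rule has this property, as do the directed modes.
Infinities propagate as in IEEE~754, so \eqref{eq:R} also holds for
$x=\pm\infty$ and overflow needs no separate treatment.

\subsection{Exactness arguments in floating-point arithmetic}

The lemma of \citet{sterbenz} says that $a-b\in\F$ whenever $a,b\in\F$ and
$a/2\le b\le2a$. It is the central tool of \citet[Appendix~A]{source}, the work
closest to ours. We keep their sign normalization and their argument for the
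easy implication, and replace their proof of the converse.

Regarding floating-point numbers as multiples of a common unit is a classical
technique, used for instance by \citet{shewchuk} and \citet{rump}. The condition
$a\in\ulp(b)\Z$ underlies the analyses of FastTwoSum under faithful rounding by
\citet{jz} and \citet{park}. \citet[Lemma~2.2]{gmo} use the gap between distinct
multiples of a power of two to place a sum relative to a midpoint.
\citet{flops} point out that \eqref{eq:R} survives for roundings that are not
monotone, such as SR. What we add is the choice of unit: the inequality that has
to be preserved itself forces all three inputs onto the grid of $\tau$.

\section{Variable-precision stochastic rounding}
\label{sec:vpsr}

This section recalls the decision taken by VPSR, proves it exact, and compares
the proof with the original.

VPSR receives an exact result as a sum $\sigma+\tau$, where $\sigma$ is the
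nearest hardware number. It truncates $\sigma$ to a number $\tilde\sigma$ of
lower precision and sets $\rho=\sigma-\tilde\sigma$. The rounding direction is
\[
  \sdir=
  \begin{cases}
    -1 & \text{if $\rho<0$, or if $\rho=0$ and $\tau<0$,}\\
    +1 & \text{otherwise.}
  \end{cases}
\]
For a threshold $\pi\in\F$, define the exact and computed decision terms
\[
  D=\rho-\pi+\tau,
  \qquad
  \widehat D=\fl\bigl(\fl(\rho-\pi)+\tau\bigr).
\]
The algorithm should move from $\tilde\sigma$ to the adjacent low-precision
number when $D\,\sdir\ge0$. It actually does so when $\widehat D\,\sdir\ge0$.

\subsection{Exactness of the rounding decision}

\begin{theorem}[Exact sign]\label{thm:sign}
Let $\rho,\pi,\tau\in\F$ and $\uhw>0$ satisfy
\begin{enumerate}
\item $|\tau|\le\uhw/2$;
\item $\rho=0$ or $|\rho|\ge\uhw$.
\end{enumerate}
Then, for any faithful rounding of each of the two operations,
\[
  D\,\sdir\ge0\iff\widehat D\,\sdir\ge0.
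\]
\end{theorem}

In VPSR, $\uhw$ is the hardware spacing at $\sigma+\tau$, but here it may be any
positive number. Theorem~1 of \citet{source} is the special case of binary
round-to-nearest arithmetic with $\rho$ and $\pi$ of the same sign.

\begin{proof}
We may assume $\sdir=1$: otherwise negate $\rho,\pi,\tau$ and use the faithful
rounding $x\mapsto-\fl(-x)$, which negates $D$, $\widehat D$ and $\sdir$. Now
$\rho\ge2|\tau|$ or $\rho=0\le\tau$, so $\rho+\tau\ge|\tau|$.

If $D\ge0$, then $\rho-\pi\ge-\tau$. Applying \eqref{eq:R} twice gives
$\fl(\rho-\pi)\ge-\tau$ and $\widehat D\ge0$.

If $D<0$, then $\pi>\rho+\tau\ge|\tau|$. Each of $\rho,\pi,\tau$ is thus zero or
at least $|\tau|$ in magnitude, so by (F1) each is a multiple of $q=\ulp(\tau)$.
Hence $D\le-q$, that is,
\[
  \rho-\pi\le-(\tau+q).
\]
The right side lies in $\F$ by (F2), because $\tau<\pi$. Applying \eqref{eq:R}
twice gives $\fl(\rho-\pi)\le-(\tau+q)$ and $\widehat D\le-q<0$.
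\end{proof}

\subsection{Comparison with the original proof}

Both proofs normalize signs and use \eqref{eq:R}. Table~\ref{tab:compare} lists
what else they need. In ours, divisibility strengthens $D<0$ to $D\le-q$, after
which the hard implication is proved in the same way as the easy one.

\begin{table}[ht]
\centering
\caption{Further ingredients of the two proofs of the exact-sign theorem.}
\label{tab:compare}
\smallskip
\begin{tabular}{lcc}
\toprule
Ingredient & Original & This paper\\
\midrule
Separate proofs for $\rho=0$ and $\rho\ne0$ & yes & no\\
Auxiliary lemma excluding a collapse to zero & yes & no\\
Half-ulp bound on the error of the subtraction & yes & no\\
Sterbenz's lemma and its two-sided condition on $\pi$ & yes & no\\
A nonzero sum of two elements of $\F$ never rounds to zero & yes & no\\
Elementary properties of $\ulp$ & monotonicity & (F1), (F2)\\
\bottomrule
\end{tabular}
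\end{table}

One can also shorten the original while keeping its tools, by treating
$\pi<\rho/2$, $\rho/2\le\pi\le2\rho$ and $\pi>2\rho$ in turn when $\rho>0$. That
version still needs those three ranges, the case $\rho=0$, Sterbenz's lemma and
the fact about nonzero sums. The last two are themselves normally proved by
divisibility. The proof above uses divisibility once and needs neither of them.

\subsection{Limits of the statement}

Two examples show that the theorem has little slack. Take binary32 or binary64
with ties to even, and set $\varepsilon=2^{-p}$ and $\rho=\uhw=2$. The numbers
in $\F\cap[1,2]$ are spaced $2\varepsilon$ apart.

\paragraph{The comparison cannot be made strict.}
Let $\pi=1-\varepsilon$ and $\tau=-1$. Both hypotheses hold, and
$\rho-\pi=1+\varepsilon$ rounds to $1$. Thus $D=\varepsilon>0$ while
$\widehat D=0$. In particular, the theorem cannot be obtained by showing that
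$\widehat D$ has relative error less than $1$.

\paragraph{The constant $1/2$ is essentially optimal.}
Let $\pi=1-3\varepsilon$ and $\tau=-1-4\varepsilon$, so that
$|\tau|=(\tfrac12+2\varepsilon)\,\uhw$. Now $\rho-\pi=1+3\varepsilon$ rounds to
$1+4\varepsilon$. Thus $D=-\varepsilon<0$ while $\widehat D=0$, and the decision
is wrong.

\section{Forward error of linear projections}
\label{sec:projection}

This section treats the second theorem of \citet[Section~5.1]{source}. Their
proof expands the output into products of factors $1+\delta$, bounds the
variance of each product by a lemma of \citet{elarar}, and recombines the
products by Minkowski's inequality. Adding up absolute errors avoids these three
steps. The idea is not ours: \citet{hallman} bound summation errors through
partial sums, and \citet[Theorem~2.2 and Corollary~2.3]{sao} give second-moment
recurrences for general reduction trees. The recursion below is a one-variable
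inequality version of the latter.

\paragraph{Error model.}
Fix $h\in\R^n$, $W\in\R^{n\times m}$ and $b\in\R^m$, and let $y=hW+b$. Each
component $\hat y_i$ is computed with $n$ products and $n$ left-to-right
additions, the last of which adds $b_i$. As in the original, an operation with
unrounded result $x$ returns $x(1+\delta)$, where the relative errors, listed in
order of execution, satisfy
\[
  |\delta_k|\le u,
  \qquad
  \E[\delta_k\mid\delta_1,\dots,\delta_{k-1}]=0.
\]

\begin{theorem}[Vector Bienaym\'e--Chebyshev bound]\label{thm:bc}
Let $0<\alpha<1$ and $a=|h|\,|W|+|b|$, with absolute values taken entrywise.
With probability at least $1-\alpha$,
\[
  \|\hat y-y\|_2\le\sqrt{\frac{(1+u^2)^{n+1}-1}{\alpha}}\;\|a\|_2 .
\]
\end{theorem}

\begin{proof}
Each operation commits an absolute error $\xi=x\delta$, where $x$ is a bounded
function of the earlier $\delta$'s. These errors therefore have mean zero, are
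pairwise uncorrelated, and satisfy $\E\xi^2\le u^2\,\E x^2$.

Fix $i$. Let $V_k$ be $a_i^2$ plus the sum of $\E\xi^2$ over all $n$ products
and the first $k$ additions of component $i$. Since
$\sum_j(h_jW_{ji})^2\le a_i^2$, we have $V_0\le(1+u^2)a_i^2$. The unrounded
result $x$ of the $k$th addition is an exact partial sum, of magnitude at most
$a_i$, plus some of the errors counted in $V_{k-1}$, each taken once. Hence
$\E x^2\le V_{k-1}$ and
\[
  V_k\le(1+u^2)\,V_{k-1}.
\]
As $\hat y_i-y_i$ is the sum of all $2n$ errors,
\[
  \E(\hat y_i-y_i)^2=V_n-a_i^2\le\bigl((1+u^2)^{n+1}-1\bigr)a_i^2 .
\]
Sum over $i$ and apply Markov's inequality to $\|\hat y-y\|_2^2$.
\end{proof}

\section{Discussion and conclusion}

The VPSR decision is exact because, after normalizing signs, a threshold that
exceeds $\rho+\tau$ must exceed it by at least $\ulp(\tau)$, and faithful
rounding cannot close that gap. How accurately the subtraction is computed plays
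no role. This explains why the radix, the rounding mode and the sign of $\pi$
are all irrelevant.

Like the original, Theorem~\ref{thm:sign} assumes gradual underflow and concerns
only the decision. The error-free transforms that supply $(\sigma,\tau)$ have
their own requirements on the rounding mode, which we have not relaxed.

\end{document}
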